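# The domination ratio of k-wise independent sample spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an instance of weighted MaxCut, or of weighted Max-$r$-CSP on Boolean variables, evaluate all points of a sample space supporting $k$-wise independent unbiased bits, and keep the best. We prove that this point is beaten by at most a fraction $2^{O(r)}/\sqrt k$ of all assignments. For every fixed $r\ge2$, some spaces and instances attain the order $1/\sqrt k$. This gives a sharp answer to a question of Alon, Gutin and Krivelevich. More generally, $k$-wise independence fools every polynomial threshold function of degree $d$ on the uniform Boolean cube with error $2^{O(d)}/\sqrt k$. Thus, for fixed $d$, the independence needed for error $\epsilon$ in all dimensions is $\Theta(1/\epsilon^2)$, with no logarithmic factor. The main step is a sharp anticoncentration theorem that compares a polynomial on the cube with its gradient outside a small set of variables.

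**Keywords:** Domination analysis; Bounded independence; Polynomial threshold functions; Anticoncentration

## 1 Introduction

An algorithm for an optimization problem has *domination ratio* at least $q$ if, on every instance, its output is at least as good as a fraction $q$ of the feasible solutions. Alon, Gutin and Krivelevich [1] showed that the best point of a pairwise independent sample space has domination ratio above $1/40$ for weighted MaxCut. For weighted Max-$r$-CSP they obtained $2^{-O(r)}$ from $r$-wise independence. Their first open problem asks whether the ratio for MaxCut tends to $1$ as the independence $k$ grows, and how much can be gained in this way for Max-$r$-CSP.

The objective functions here are polynomials of bounded degree. The problem is therefore the one-sided form of a basic question in pseudorandomness, which appears in O'Donnell's list [16]. How large must $k$ be so that replacing independent signs by $k$-wise independent ones changes $\Pr[p>0]$ by at most $\epsilon$, for every polynomial $p$ of degree $d$?

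Benjamini, Gurel-Gurevich and Peled [4] showed that $k=O(1/\epsilon^2)$ suffices for majority. Diakonikolas, Gopalan, Jaiswal, Servedio and Viola [8] obtained $O(\epsilon^{-2}\log^2(1/\epsilon))$ for all linear $p$. For $d=2$, Diakonikolas, Kane and Nelson [10] obtained $\widetilde O(\epsilon^{-9})$. This gives domination ratio $1-\widetilde O(k^{-1/9})$ for MaxCut and settles the qualitative question for that problem. For larger $d$, specially designed generators are known [15], but their analysis does not apply to an arbitrary $k$-wise independent space.

For Gaussian variables, Kane [12] proved that $k=O_d(\epsilon^{-2^{O(d)}})$ suffices. Diakonikolas and Kane [9] recently improved this to $\widetilde O(d^2/\epsilon^2)$, and sketched the bound $O(d^2\log^2(2d)/\epsilon^2)$. They use the Gaussian inequality $\Pr[|\nabla p|^2>mp^2]=O(d/\sqrt m)$, which fails on the cube already for $p=1+x_1$.

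We determine the order of the error on the cube for every fixed degree. All our results concern unbiased bits, allow arbitrary real coefficients, and are independent of the number of variables.

- The best point of any $k$-wise independent space has domination ratio at least $1-2^{O(r)}/\sqrt k$ for weighted Max-$r$-CSP. For MaxCut, and for each fixed $r\geq2$, the worst case over spaces and instances is $1-\Theta(1/\sqrt k)$ (Theorem 2.1).
- Every threshold function of degree $d$ lies between two polynomials of degree $k$ whose means differ by at most $2^{O(d)}/\sqrt k$. Hence $k$-wise independence fools it with this error, and the dependence on $k$ is optimal (Theorem 2.2).
- For every polynomial $p$ of degree $d$ and every $m\ge1$, there is a set $H$ of at most $2^{O(d)}m$ variables such that
$$\Pr\Big[\sum_{i\notin H}(\partial_ip)^2>mp^2\Big]\le \frac{2^{O(d)}}{\sqrt m}.$$
The same holds for vector-valued polynomials (Theorem 4.3).

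The third result plays the part usually played by a regularity lemma, such as that of [11], together with an invariance principle. It recovers the Gaussian rate without any comparison to Gaussian variables. Its proof combines dimension counting with a hypercontractive estimate that remains valid on thin subsets of the cube. We then adapt the wave operator smoothing of [9] to the cube, and treat all magnitudes of $p$ with a single pointwise inequality.

Section 2 states the first two results and gives the matching examples. Section 3 shows that the sensitive points of a polynomial form a thin set, and Section 4 deduces the anticoncentration theorem. Section 5 constructs the sandwiching polynomials. Section 6 contains remarks and open problems.

## 2 The best point of a sample space

A distribution on $\{-1,1\}^n$ is *$k$-wise independent* if every set of at most $k$ coordinates is uniformly distributed. We call its support a $k$-wise independent sample space. For fixed $k\ge 2$ there are explicit such spaces of size $O(n^{\lfloor k/2\rfloor})$; see [2].

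An instance of Max-$r$-CSP is a list of constraints with positive weights, each depending on at most $r$ Boolean variables. The total weight of the satisfied constraints is a polynomial of degree at most $r$. MaxCut, Max-$r$-Sat and systems of $r$-sparse linear equations over $GF(2)$ are special cases.

Throughout, $C$ and $c$ denote positive absolute constants whose values may change between occurrences. We always have $d\ge1$, so factors polynomial in $d$ can be absorbed into $C^d$. Unless stated otherwise, probabilities, expectations and $L^q$ norms refer to the uniform distribution on the cube.

**Theorem 2.1** *Let $r\ge2$ and $k\ge1$.*

*(i) For every instance of Max-$r$-CSP and every $k$-wise independent sample space, at most a fraction $C^r/\sqrt k$ of all assignments are strictly better than the best point of the space.*

*(ii) For every $n\ge k+2$ there are an instance on $n$ variables and a space for which this fraction is at least $c\min(1,r/\sqrt k)$. For $r=2$ the instance can be an unweighted MaxCut instance.*

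Part (i) is a consequence of the following theorem, whose proof occupies Sections 3–5.

**Theorem 2.2** *Let $p$ be a real polynomial of degree at most $d$ on $\{-1,1\}^n$, and let $k\ge1$. There are polynomials $q_-,q_+$ of degree at most $k$ such that*
$$q_-\le 1_{\{p>0\}}\le q_+\ \text{ on the cube},\qquad E(q_+-q_-)\le C^d/\sqrt k .$$
*Consequently, every $k$-wise independent $Y$ satisfies*
$$\big|\Pr[p(Y)>0]-\Pr[p>0]\big|\le C^d/\sqrt k .$$

The second assertion follows from the first as in [3], since $q_\pm$ have the same means under both distributions.

**Proof of Theorem 2.1:** For (i), let $p$ be the objective function minus its maximum over the space. Then $\Pr[p(Y)>0]=0$, and Theorem 2.2 applies.

For (ii) we use the usual parity example. Let $n'\in\{k+1,k+2\}$ be even, and let $w(x)$ count the ones among the first $n'$ coordinates. The uniform distribution on $\{x: w(x)\not\equiv n'/2 \pmod 2\}$ is $k$-wise independent. Put
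$$J=\{n'/2+2j:\ 0\le j<\lfloor r/2\rfloor\},\qquad p=-\prod_{j\in J}\big((w-j)^2-\tfrac14\big).$$
Then $p>0$ exactly when $w\in J$. This never happens in the space, while by Stirling's formula it has probability at least $c\min(1,r/\sqrt k)$ on the cube.

Up to an additive constant, a monomial $a\prod_{i\in S}x_i$ is a parity constraint of weight $2|a|$. So $p$ defines an instance of Max-$r$-CSP. For $r=2$ it differs by a constant from $w(n'-w)$, the cut function of $K_{n'}$ together with isolated vertices. □

The same space has error $\Omega(1/\sqrt k)$ on one of the two linear functions $w-n'/2\pm\frac12$. Thus Theorem 2.2 has the right order for every fixed $d\ge1$.

We now fix some notation. Polynomials on the cube are written in the basis $\chi_S=\prod_{i\in S}x_i$. We write $\partial_i$ for the formal derivative and $\partial_S=\prod_{i\in S}\partial_i$. A *polynomial map* is a polynomial with values in a finite-dimensional Euclidean space. A *$\delta$-random* set contains each element independently with probability $\delta$. For $|\rho|\le1$, put $T_\rho g(x)=Eg(y)$, where the $y_i$ are independent signs with means $\rho x_i$. Thus $T_\rho\chi_S=\rho^{|S|}\chi_S$.

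We use two standard forms of hypercontractivity [17, Chapter 9]. The first is
$$\|T_\rho g\|_2\le\|g\|_{1+\rho^2}\qquad(0\le\rho\le1).\tag{1}$$
The second is $E|P|^4\le9^d(E|P|^2)^2$ for $P$ of degree at most $d$, which extends from scalars to polynomial maps by Minkowski's inequality. With the Paley–Zygmund inequality it gives
$$\Pr\big[|P|^2\ge\tfrac12E|P|^2\big]\ge 9^{-d}/4.\tag{2}$$

## 3 Sensitive points

In this section $P$ is a polynomial map of degree at most $d$ with no zero on the cube. Define
$$s(x)=\sum_{i=1}^n\min\Big(1,\frac{|\partial_iP(x)|^2}{|P(x)|^2}\Big),\qquad R_M=\{x:s(x)\ge M\}.$$
We show that $R_M$ is small, and that a noisy copy of any given point is unlikely to lie in it.

The first lemma controls the direction of $P$. Its use of the degree filtration is modeled on the recent proof of the asymptotic Gotsman–Linial conjecture [18].

**Lemma 3.1** *Let $x$ be uniform, and obtain $y$ by flipping each coordinate independently with probability $\delta$. If $\psi(x,y)$ is the angle between the lines spanned by $P(x)$ and $P(y)$, then $E\sin^2\psi\le2\pi d\sqrt\delta$.*

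**Proof:** We work in the space of functions from the cube to the complexified target space of $P$. Let $\Pi$ be the orthogonal projection onto $\{uP: u\text{ a scalar function}\}$. It has rank $2^n$, and at the point $x$ it projects onto the line spanned by $P(x)$. Let $\Gamma_j$ be the orthogonal projection onto the functions of degree at most $j$.

The functions $\chi_SP$ form a basis of the range of $\Pi$. Those with $|S|\le j-d$ lie in the range of $\Gamma_j$, and those with $|S|>j+d$ lie in its kernel. Hence $\Pi$ is the sum of two orthogonal projections commuting with $\Gamma_j$ and a third one of rank
$$n_j=\sum_{j-d<l\le j+d}\binom nl .$$
The commutator $[\Gamma_j,\Pi]$ therefore has trace norm at most $2n_j$. The operator $N=\sum_{j=0}^{n-1}(I-\Gamma_j)$ multiplies the part of degree $l$ by $l$. Since $\sum_jn_j\le2d\,2^n$, the trace norm of $[N,\Pi]$ is at most $4d\,2^n$.

Choose $\theta\in[0,\pi]$ with $\sin^2(\theta/2)=\delta$, so that $\theta\le\pi\sqrt\delta$, and put $U=e^{\mathrm i\theta N}$. Integrating in $\theta$ shows that $U\Pi U^*-\Pi$ has trace norm at most $4d\theta2^n$. As a difference of orthogonal projections, it has operator norm at most $1$. Thus
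$$\operatorname{tr}(U\Pi U^*-\Pi)^2\le4d\theta\,2^n .$$

On scalar functions, $U$ is the $n$-th tensor power of the $2\times2$ matrix with diagonal entries $(1+e^{\mathrm i\theta})/2$ and off-diagonal entries $(1-e^{\mathrm i\theta})/2$. So $|U_{xy}|^2$ is the probability of moving from $x$ to $y$. The trace above equals
$$2^{n+1}-2\sum_{x,y}|U_{xy}|^2\cos^2\psi(x,y)=2^{n+1}E\sin^2\psi ,$$
and the lemma follows. □

Next we control the length of $P$ as well. For $B\subseteq[n]$, let $P_{B,x}$ be the restriction of $P$ to the subcube through $x$ whose free coordinates are $B$. We regard it as a vector in the $L^2$ space of that subcube, and put
$$\gamma_B(x)=\operatorname{Var}(P_{B,x})\big/\|P_{B,x}\|_2^2 .$$
A similar quantity, and a recursion over random blocks, appear in Kane's work [13].

**Lemma 3.2** *Let $\alpha(\delta)=E\gamma_B(x)$, where $x$ is uniform and $B$ is $\delta$-random. Then $\alpha(\delta)\le C^d\sqrt\delta$ for $0<\delta\le1$.*

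**Proof:** Put $\kappa=9^{-d}/4$ and $L=\lceil(8d/\kappa)^2\rceil$, and suppose first that $L\delta\le1$. Choose disjoint blocks $B_1,\dots,B_L$ by placing each coordinate, independently, in $B_j$ with probability $\delta$ for each $j$. Let $W$ be their union, and obtain $y$ from $x$ by resampling the coordinates in $W$. Put
$$\Delta_j=\Big(\sqrt{\gamma_{B_j}(x)}-\sqrt{\gamma_{B_j}(y)}\Big)^2 .$$

Condition on $B_j$. Then $x\mapsto P_{B_j,x}$ is a nowhere zero polynomial map of degree at most $d$ in the other coordinates. Each of these is flipped independently with probability $\frac{(L-1)\delta}{2(1-\delta)}\le L\delta$. The number $\sqrt{\gamma_{B_j}(x)}$ is the distance from the normalized vector $P_{B_j,x}$ to the subspace of constant functions. Two lines at angle $\psi$ contain unit vectors at distance at most $\sqrt2\sin\psi$. Hence Lemma 3.1 gives
$$E\Delta_j\le4\pi d\sqrt{L\delta}.$$

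Now fix $x$ and all the blocks. Put $V=\|P_{W,x}\|_2^2$ and $v_j(y)=\operatorname{Var}(P_{B_j,y})$. By (2), with probability at least $\kappa$ over $y$ we have $\|P_{B_j,y}\|_2^2\ge V/2$. In that case $\gamma_{B_j}(x)\le4v_j(y)/V+2\Delta_j$. Therefore
$$\kappa\,\gamma_{B_j}(x)\le4E_yv_j/V+2E_y\Delta_j .$$
Each nonconstant monomial of $P_{W,x}$ meets at most $d$ blocks, so Parseval's identity gives $\sum_jE_yv_j\le d\,\gamma_W(x)V$. Averaging over $j$, $x$ and the blocks, we get
$$\kappa\,\alpha(\delta)\le\frac{4d}{L}\alpha(L\delta)+8\pi d\sqrt{L\delta}.$$
With $A=8\pi d\sqrt L/\kappa$, this implies
$$\frac{\alpha(\delta)}{\sqrt\delta}\le\frac12\cdot\frac{\alpha(L\delta)}{\sqrt{L\delta}}+A .$$
For $\delta>1/L$ the left side is at most $\sqrt L\le A$. By induction it is at most $2A\le C^d$ for all $\delta$. □

**Proposition 3.3** *For every $M\ge1$, every $\rho\in(-1,1)$ and every point $x$,*
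$$T_\rho1_{R_M}(x)\le\frac{C^d}{\sqrt{M(1-|\rho|)}} .$$
*In particular, $\Pr[R_M]\le C^d/\sqrt M$.*

**Proof:** We first claim that for uniform $y$ and $\delta$-random $B$,
$$\Pr\Big[\sum_{i\in B}|\partial_iP(y)|^2\ge|P(y)|^2\Big]\le C^d\sqrt\delta.\tag{3}$$
Fix $B$ and the coordinates outside it, and let $a$ and $v$ be the mean and variance of the restriction. The event in (3) forces $|P-a|^2\ge|a|^2/4$ or $\sum_{i\in B}|\partial_iP|^2\ge|a|^2/4$. The two left sides have means $v$ and at most $dv$. By Markov's inequality, the conditional probability $\beta$ of the event satisfies $\beta|a|^2\le4(d+1)v$. Hence $\beta\le(4d+5)v/(v+|a|^2)$, and (3) follows from Lemma 3.2.

Replacing $x$ by $-x$ if necessary, assume $\rho\ge0$. Put $\delta=8/(M(1-\rho))$. We may assume $\delta\le1$, since otherwise the assertion is trivial. Obtain $y$ from $x$ by resampling a $(1-\rho)$-random set $W$, and let $B$ be a $\delta$-random subset of $W$. Conditioning on $W$ and restricting $P$ shows that (3) holds for this pair $(y,B)$ too.

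Given $y$, the events $i\in W$ are independent, each with probability at least $(1-\rho)/(1+\rho)$. So the events $i\in B$ are independent, each with probability at least $4/M$. If $y\in R_M$, the part of the sum $s(y)$ indexed by $B$ has some mean $\lambda\ge4$ and variance at most $\lambda$. By Chebyshev's inequality it is at least $1$ with probability at least $1/2$, and then the event in (3) occurs. Thus $\Pr[y\in R_M]\le2C^d\sqrt\delta$, as needed. □

## 4 Removing a few variables

At a typical point only a few derivatives of $P$ are large, but which ones are large depends on the point. We need one short list of variables that serves nearly all points. It must do so even inside the small sets $R_M$, and we cannot afford a loss that depends on their measure.

Let $g_1,\dots,g_\ell$ be real polynomials of degree at most $d$ with no common zero on the cube, and put
$$\nu_i=g_i^2\big/(g_1^2+\dots+g_\ell^2).$$
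For an integer $t\ge1$, let $\varphi_1,\dots,\varphi_t$ be independent uniform angles and let $\rho=\frac1t\sum_j\cos\varphi_j$. For a nonempty subset $A$ of the cube, define
$$J_t(A)=E_\rho\,E[1_A\,T_\rho1_A]\big/\Pr[A]^2 .$$

**Lemma 4.1** *If the sets $A_i$ are nonempty and $\nu_i\ge\lambda_i\ge0$ on $A_i$, then*
$$\sum_i\frac{\lambda_i}{J_t(A_i)}\le\binom{2t+d}{d}.$$

**Proof:** Let $\mathcal H$ be the space of complex functions on the cube, and let $\tau=2^{-n}\operatorname{tr}$. We identify a function with the operator of multiplication by it. Fix $h:[n]\to[t]$, and define a group of unitary operators by
$$U_\varphi\chi_S=\exp\Big(\mathrm i\sum_{l\in S}\varphi_{h(l)}\Big)\chi_S .$$
Multiplication by $g_i$ connects $\chi_S$ to $\chi_{S'}$ only if $|S\triangle S'|\le d$. Hence
$$U_\varphi g_iU_\varphi^*=\sum_ae^{\mathrm i\langle a,\varphi\rangle}g_i^{(a)}$$
for some operators $g_i^{(a)}$ independent of $\varphi$. Here $a$ ranges over the vectors in $\mathbb Z^t$ with $\sum_j|a_j|\le d$, and there are at most $K=\binom{2t+d}d$ of these.

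Let $Y_0=\{(g_1u,\dots,g_\ell u):u\in\mathcal H\}\subseteq\mathcal H^\ell$. Let $Y$ be the span of all the spaces $U_\varphi Y_0$, where $U_\varphi$ acts on each component. Then $Y$ is contained in the sum over $a$ of the spaces $\{(g_i^{(a)}v)_i:v\in\mathcal H\}$, so $\dim Y\le K2^n$.

Let $\Lambda_i$ be the $i$-th diagonal block of the orthogonal projection onto $Y$. It commutes with every $U_\varphi$, and
$$\sum_i\tau(\Lambda_i)\le K.\tag{4}$$
The corresponding block for $Y_0$ is $\nu_i$. Since $Y\supseteq Y_0$, we have $\Lambda_i\succeq\nu_i\succeq\lambda_i1_{A_i}$. The square root is operator monotone [5, Chapter V], so $\Lambda_i^{1/2}\succeq\sqrt{\lambda_i}\,1_{A_i}$. Put $X_i=E_\varphi U_\varphi1_{A_i}U_\varphi^*$. By the invariance of $\Lambda_i$ and the Cauchy–Schwarz inequality,
$$\sqrt{\lambda_i}\Pr[A_i]\le\tau(\Lambda_i^{1/2}1_{A_i})=\tau(\Lambda_i^{1/2}X_i)\le\tau(\Lambda_i)^{1/2}\,\tau(X_i^2)^{1/2}.\tag{5}$$

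Computing the entries of $U_\varphi$ as in Lemma 3.1, we find
$$\tau(X_i^2)=E_\varphi\,\tau(1_{A_i}U_\varphi1_{A_i}U_\varphi^*)=E_\varphi\,2^{-n}\sum_{x,y\in A_i}\prod_{l=1}^n\frac{1+x_ly_l\cos\varphi_{h(l)}}2 .$$
Averaging over a uniformly random $h$ replaces each cosine by $\rho$. Thus $E_h\tau(X_i^2)=J_t(A_i)\Pr[A_i]^2$. Averaging (5) over $h$ and applying Cauchy–Schwarz again gives $\lambda_i\le J_t(A_i)E_h\tau(\Lambda_i)$. The lemma now follows from (4). □

**Lemma 4.2** *Let $F$ be a subset of the cube and let $\eta>0$. Suppose that $T_\rho1_F\le\eta/\sqrt{1-|\rho|}$ everywhere, for all $\rho\in(-1,1)$. Then*
$$\sum_i\|\nu_i1_F\|_2\le C^d\sqrt\eta .$$
*The same holds if the $g_i$ are polynomial maps and $\nu_i=|g_i|^2/\sum_l|g_l|^2$.*

**Proof:** The second assertion follows from the first by splitting the maps into coordinates and using the triangle inequality.

Let $b\ge1$ be an integer, and let $A\subseteq F$ satisfy $\Pr[A]\ge\eta e^{-b}$. We claim that
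$$J_t(A)\le Ce^{b/4}\qquad\text{for }t=1024b.\tag{6}$$
Put $S(\rho)=E[1_AT_\rho1_A]/\Pr[A]^2$. The hypothesis gives $S(\rho)\le e^b/\sqrt{1-|\rho|}$. It also shows that $f=T_{1/2}1_A/\Pr[A]$, a nonnegative function of mean $1$, is at most $\sqrt2e^b\le e^{2b}$. For $|\rho|\le1/4$, the Fourier expansion and (1) give
$$S(\rho)\le S(|\rho|)=\big\|T_{2\sqrt{|\rho|}}f\big\|_2^2\le\|f\|_{1+4|\rho|}^2\le e^{16b|\rho|}.$$
Together these bounds show that $S(\rho)\le e^{16b|\rho|}/\sqrt{1-|\rho|}$ for all $|\rho|<1$. Hence
$$J_t(A)^2\le E\,e^{32b|\rho|}\cdot E\frac1{1-|\rho|}.$$

By Hoeffding's lemma, the first factor is at most $2e^{(32b)^2/(2t)}=2e^{b/2}$. For the second, note that $\rho$ is the mean of the corresponding averages over triples of angles. By convexity, this factor is at most its value for $t=3$. That value is finite: on the three-dimensional torus $1-|\rho|$ has only two zeros, and near each it is comparable to the squared distance from it. This proves (6).

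Let $\lambda_{i,b}$ be the largest $\lambda$ with $\Pr[F\cap\{\nu_i\ge\lambda\}]\ge\eta e^{-b}$, and put $\lambda_{i,b}=0$ if $\Pr[F]<\eta e^{-b}$. By Lemma 4.1 and (6),
$$\sum_i\lambda_{i,b}\le Ce^{b/4}\binom{2048b+d}d\le C^de^{3b/8}.$$
The last step uses $\binom Md\le z^{-d}(1+z)^M$ with $z=2^{-14}$.

Taking $\rho=0$ in the hypothesis gives $\Pr[F]\le\eta$. So the decreasing rearrangement of $\nu_i1_F$ vanishes beyond $\eta$, and it is at most $\lambda_{i,b}$ on $(\eta e^{-b},\eta e^{1-b}]$. Therefore
$$\|\nu_i1_F\|_2\le\sqrt\eta\sum_{b\ge1}e^{(1-b)/2}\lambda_{i,b}.$$
Summing over $i$ completes the proof, since $\sum_be^{-b/8}$ converges. □

We now choose the variables by lowering their weights until none of them is prominent. This step follows the reweighting of leverage scores in [7].

**Theorem 4.3** *Let $P$ be a polynomial map of degree at most $d$ on $\{-1,1\}^n$, and let $m\ge1$. There is a set $H\subseteq[n]$ with $|H|\le C^dm$ such that*
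$$\Pr\Big[\sum_{i\notin H}|\partial_iP|^2>m|P|^2\Big]\le\frac{C^d}{\sqrt m}.$$

**Proof:** We may assume $m\ge4$. We may also assume that $P$ has no zero. Indeed, appending a sufficiently small positive constant as a new coordinate preserves each of the finitely many strict inequalities in question. Let $s$ and $R_M$ be as in Section 3.

For $\omega\in[0,1]^n$ put
$$\nu_i^\omega=\frac{\omega_i|\partial_iP|^2}{m|P|^2+\sum_l\omega_l|\partial_lP|^2},$$
and define a seminorm by
$$\|f\|_*^2=m^{-1/2}\,E\big[f^2\,s\,1_{\{1\le s\le m\}}\big].$$
If $M$ runs over the powers of two in $[1,m]$, then $\|f\|_*\le m^{-1/4}\sum_M\sqrt{2M}\,\|f1_{R_M}\|_2$. By Proposition 3.3, Lemma 4.2 applies to $F=R_M$ with $\eta=C^d/\sqrt M$. Using it for the maps $\sqrt mP$ and $\sqrt{\omega_i}\,\partial_iP$, we get
$$\sum_i\|\nu_i^\omega\|_*\le C^dm^{-1/4}\sum_MM^{1/4}\le K,\tag{7}$$
where $K=2^{O(d)}$ does not depend on $\omega$ or $m$.

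The set of all $\omega$ with $\|\nu_i^\omega\|_*\le1/m$ for every $i$ is compact and contains $0$. Choose $\omega$ in this set maximizing $\sum_i\omega_i$. Write $\nu_i=\nu_i^\omega$ and $H=\{i:\omega_i<1\}$. Increasing $\omega_i$ cannot increase any $\nu_l$ with $l\ne i$, so maximality forces $\|\nu_i\|_*=1/m$ for all $i\in H$. Hence (7) gives
$$|H|\le Km,\qquad\sum_i\|\nu_i\|_*^2\le K/m.\tag{8}$$

Suppose that the event in the theorem holds at $x$. Then $s(x)\ge1$ and $\sum_i\nu_i(x)>1/2$. Suppose also that $s(x)\le m/4$. Since $m\nu_i\le|\partial_iP|^2/|P|^2$, the terms with $\nu_i(x)\le1/m$ sum to at most $s(x)/m\le1/4$. There are at most $s(x)$ other terms, and they sum to more than $1/4$. By Cauchy–Schwarz, $16s(x)\sum_i\nu_i(x)^2\ge1$.

The probability of the event is therefore at most
$$\Pr[s>m/4]+16\sqrt m\sum_i\|\nu_i\|_*^2 .$$
Proposition 3.3 and (8) bound this by $C^d/\sqrt m$. □

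Iterating the theorem controls the higher derivatives too. For a real polynomial $q$, a set $H$ and a given $m\geq 1$, put
$$\sigma_{q,H}^2=\sum_{\emptyset\ne S\subseteq[n]\setminus H}m^{-|S|}(\partial_Sq)^2,\qquad\sigma_q=\sigma_{q,\emptyset}.$$
Enlarging $H$ can only decrease $\sigma_{q,H}$.

**Corollary 4.4** *If $q$ has degree at most $d$ and no zero on the cube, then there is a set $H$ with $|H|\le C^dm$ and*
$$E\min\big(1,\sigma_{q,H}^2/q^2\big)\le C^d/\sqrt m .$$

**Proof:** Fix a power of two $M\in[1,m/2]$ and put $P_0=q$. For $0\le j<d$, let $H_j$ be the set given by Theorem 4.3 for $P_j$ and $M$, and put $P_{j+1}=(\partial_iP_j)_{i\notin H_j}$. Outside an event of probability $C^d/\sqrt M$, we have $|P_j|^2\le M^jq^2$ for all $j\le d$.

Let $H$ be the union of all these sets, over all $j$ and $M$. Summing a geometric series gives $|H|\le C^dm$. If $|S|=j$ and $S\cap H=\emptyset$, then $\partial_Sq$ is a coordinate of $P_j$. Since $\sum_{j\ge1}(M/m)^j\le2M/m$, it follows that
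$$\Pr\big[\sigma_{q,H}^2/q^2>2M/m\big]\le C^d/\sqrt M$$
for each $M$. Consequently $\Pr[\sigma_{q,H}^2/q^2>u]\le C^d/\sqrt{mu}$ for all $u\in(0,1]$, the bound being trivial for $u<2/m$. Integration over $u$ gives the result. □

## 5 Sandwiching polynomials

We first construct an operator that produces polynomials of low degree and nearly commutes with multiplication by $q$. Following Diakonikolas and Kane [9], whose method goes back to [6], we average a wave operator over a random time. Their argument uses the finite speed of propagation in Gaussian space. On the cube we use a commutator estimate in its place.

**Lemma 5.1** *For $d,m\ge1$ there is a linear operator $\Phi$ on the real functions on the cube with the following properties.*

*(i) $\Phi1=1$, and every $u$ satisfies $\|\Phi u\|_2\le\|u\|_2$ and $\deg\Phi u\le Cd^2m$.*

*(ii) For every $q$ of degree at most $d$ and every $u$, we have $\|q\,\Phi u-\Phi(qu)\|_2\le\|\sigma_qu\|_2$.*

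**Proof:** Consider functions on the union of the vertex set and the edge set of the cube, with the counting norm. Orient the edges arbitrarily. Let $D$ be the symmetric matrix with $D_{ex}=D_{xe}=\pm1/\sqrt2$ when $x$ is the head or the tail of $e$, respectively, and with all other entries zero. Then $D^2$ preserves the functions supported on vertices, and $D^2\chi_S=|S|\chi_S$.

Call a pair $(f,g)$ of real functions *admissible* if $g(e)\ge g(x)\ge0$ whenever $x\in e$, and
$$\sum_{e\ni x}(f(e)-f(x))^2\le g(x)^2\quad\text{for every vertex }x .$$
For such a pair and any $v$, Cauchy–Schwarz gives
$$|([f,D]v)(e)|^2\le\sum_{x\in e}(f(e)-f(x))^2|v(x)|^2,\qquad|([f,D]v)(x)|^2\le\tfrac12g(x)^2\sum_{e\ni x}|v(e)|^2 .$$
Summing, we obtain $\|[f,D]v\|\le\|gv\|$. The identity $[f,e^{\mathrm itD}]=\mathrm i\int_0^te^{\mathrm i(t-t')D}[f,D]e^{\mathrm it'D}dt'$ now gives, for $t\ge0$,
$$\|[f,e^{\mathrm itD}]u\|\le\int_0^t\|g\,e^{\mathrm it'D}u\|\,dt' .\tag{9}$$

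Put $w_j(x)=\big(\sum_{|S|=j}(\partial_Sq(x))^2\big)^{1/2}$, so that $w_{d+1}=0$. Extend $w_j$ to each edge by its larger value at the two endpoints, and extend $q$ by its average. The pair $(q,w_1)$ is admissible. If $e$ is the edge at $x$ in direction $i$, the triangle inequality gives
$$(w_j(e)-w_j(x))^2\le4\sum_{|S|=j,\ i\notin S}(\partial_{S\cup\{i\}}q(x))^2 .$$
So $(w_j,2\sqrt{j+1}\,w_{j+1})$ is admissible as well, and (9) yields
$$\|w_je^{\mathrm itD}u\|\le\|w_ju\|+2\sqrt{j+1}\int_0^t\|w_{j+1}e^{\mathrm it'D}u\|\,dt' .$$
Start from (9) for $(q,w_1)$ and apply this inequality repeatedly. The result is
$$\|[q,e^{\mathrm itD}]u\|\le\sum_{j=1}^d\frac{2^{j-1}|t|^j}{\sqrt{j!}}\|w_ju\|\le\sum_{j=1}^d(2|t|)^j\|w_ju\|.\tag{10}$$
Replacing $D$ by $-D$ gives the same bound for negative $t$.

Let $\xi$ have density proportional to $(\sin\xi/\xi)^{2d+2}$. Its characteristic function vanishes outside $[-2d-2,2d+2]$. The normalizing integral is at least $2(\sin1)^{2d+2}$, while $\int|\xi|^d(\sin\xi/\xi)^{2d+2}d\xi\le3$. Hence there is an absolute constant $A$ with $E|\xi|^j\le A^j$ for all $j\le d$.

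Put $t=\xi/(4A\sqrt m)$, and let $\Phi$ be the restriction of $Ee^{\mathrm itD}=E\cos(tD)$ to the functions on vertices. It multiplies $\chi_S$ by $E\cos(t\sqrt{|S|})$, which proves (i). Averaging (10) gives
$$\|[q,\Phi]u\|\le\sum_{j=1}^d2^{-j}m^{-j/2}\|w_ju\|\le\Big(\sum_{j=1}^dm^{-j}\|w_ju\|^2\Big)^{1/2}=\|\sigma_qu\| ,$$
which proves (ii). □

As in [9], we next split the cube into a positive part, a negative part and an exceptional part, smooth the three indicators, and expand the square of their sum. We handle the product of the first two parts by quadratic interpolation. This makes the error independent of the range of values of $|p|$.

**Proposition 5.2** *Let $p$ have degree at most $d$ and no zero on the cube. Let $m\ge1$, and put*
$$\theta=\min\big(1,\ \sigma_p^2/p^2+\sigma_{p^2}^2/p^4\big).$$
*There are polynomials $Q,R$ of degree at most $Cd^2m$ such that $|\operatorname{sgn}p-Q|\le R$ everywhere and $ER\le C\,E\theta$.*

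**Proof:** Take $\Phi$ from Lemma 5.1 for degree $2d$, and write $\Phi u(x)=\sum_y\Phi(x,y)u(y)$. Let $G_\pm=\{\theta<1,\ \pm p>0\}$ and $G_0=\{\theta=1\}$, and put
$$a=\Phi1_{G_+},\qquad b=\Phi1_{G_-},\qquad f=\Phi1_{G_0}.$$
Then $a+b+f=1$ and $Ef^2\le\Pr[G_0]\le E\theta$.

*The error polynomial.* For $t\ge0$ define
$$A_t(x)=\sum_{y\in G_+}\Phi(x,y)\Big(1-\frac{p(x)}{p(y)}\Big)e^{-t|p(y)|},$$
and define $B_t$ by the same sum over $G_-$. With a dot denoting the derivative in $t$, put
$$Z=A_0^2+B_0^2+\int_0^\infty t\,\big(\dot A_t^2+p^2A_t^2+\dot B_t^2+p^2B_t^2\big)\,dt .$$
The integrand decays exponentially, and for each $t$ it is a polynomial of degree at most $Cd^2m$. So $Z$ is such a polynomial too.

For $j=1,2$ let $K_jh=\Phi h-p^j\Phi(h/p^j)$. If $h$ vanishes on $G_0$, then Lemma 5.1(ii) gives $\|K_jh\|_2^2\le E[\theta h^2]$. For $h_t=1_{G_+}e^{-t|p|}$ we have
$$A_t=K_1h_t,\qquad\dot A_t=-K_1(|p|h_t),\qquad pA_t=(K_2-K_1)(ph_t).$$
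Hence $EA_0^2\le E\theta$ and $E[\dot A_t^2+p^2A_t^2]\le5E[\theta p^2e^{-2t|p|}]$. The same bounds hold for $B_t$. Since $\int_0^\infty tp^2e^{-2t|p|}dt=1/4$, we conclude that
$$EZ\le5\,E\theta.\tag{11}$$

We also need a pointwise bound. Integration by parts gives
$$|p|\int_0^\infty A_t^2\,dt=-2|p|\int_0^\infty tA_t\dot A_t\,dt\le Z,\qquad\text{and likewise}\quad|p|\int_0^\infty B_t^2\,dt\le Z.\tag{12}$$

*The approximating polynomial.* For $u,v>0$, let $I_{u,v}$ be the univariate polynomial of degree at most two with $I_{u,v}(u)=1$, $I_{u,v}(0)=0$ and $I_{u,v}(-v)=-1$. Define
$$W(x)=\sum_{y\in G_+}\sum_{y'\in G_-}\Phi(x,y)\Phi(x,y')\,I_{p(y),|p(y')|}(p(x)),$$
$$Q=a^2-b^2+2f(a-b)+2W,\qquad R=30Z+3f^2 .$$
Both $Q$ and $R$ have the required degree, and $ER\le C\,E\theta$ by (11). It remains to prove that $|\operatorname{sgn}p-Q|\le R$.

*The pointwise inequality.* Replacing $p$ by $-p$ exchanges $a$ with $b$ and $A_t$ with $B_t$. It also changes the sign of $W$, since $I_{v,u}(-z)=-I_{u,v}(z)$. Thus it negates $Q$ and preserves $R$. We may therefore fix a point $x$ with $z=p(x)>0$, and evaluate everything there.

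Put
$$\bar B_t=z\int_0^\infty e^{-zt'}B_{t+t'}\,dt' .$$
This is the sum defining $B_t$, with the term of $y'$ multiplied by $z/(z+|p(y')|)$. By (12), the Cauchy–Schwarz and Minkowski inequalities give, respectively,
$$|\bar B_0|\le\sqrt Z,\qquad z\int_0^\infty\bar B_t^2\,dt\le Z.\tag{13}$$
Comparing terms shows that $b=B_0-\bar B_0$, so $b^2\le4Z$.

For $u,v>0$ we have the identity
$$1-I_{u,v}(z)=\Big(1-\frac zu\Big)\Big(1+\frac zv\Big)\Big(1-\frac{2z}{v+z}+\frac{2z}{u+v}\cdot\frac v{v+z}\Big).$$
Indeed, after cancelling $v+z$, both sides are polynomials of degree at most two in $z$, with values $0,1,2$ at $u,0,-v$. Take $u=p(y)$ and $v=|p(y')|$, multiply by $\Phi(x,y)\Phi(x,y')$, and sum over $G_+\times G_-$. Using $1/(u+v)=\int_0^\infty e^{-tu}e^{-tv}dt$, we get
$$ab-W=A_0B_0-2A_0\bar B_0+2z\int_0^\infty A_t(B_t-\bar B_t)\,dt .$$
By (12) and (13), $|ab-W|\le Z+2Z+4Z=7Z$. Finally, since $1=(a+b+f)^2$,
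$$|1-Q|=\big|2b^2+4bf+f^2+2(ab-W)\big|\le4b^2+3f^2+14Z\le R .\qquad\square$$

**Proof of Theorem 2.2:** Subtracting a small positive constant from $p$ removes its zeros without changing the set $\{p>0\}$. Let $m\ge1$. Apply Corollary 4.4 to $p$ and to $p^2$, and let $H$ be the union of the two sets. Then $|H|\le C^dm$ and
$$E\min\big(1,\ \sigma_{p,H}^2/p^2+\sigma_{p^2,H}^2/p^4\big)\le C^d/\sqrt m.\tag{14}$$

For each $\zeta\in\{-1,1\}^H$, apply Proposition 5.2 to the restriction of $p$ to $x_H=\zeta$, obtaining $Q_\zeta$ and $R_\zeta$. The function $\theta$ for this restriction is the restriction of the function averaged in (14). Put
$$Q=\sum_\zeta1_{\{x_H=\zeta\}}Q_\zeta,\qquad R=\sum_\zeta1_{\{x_H=\zeta\}}R_\zeta .$$
Then $|\operatorname{sgn}p-Q|\le R$ and $ER\le C^d/\sqrt m$. Both polynomials have degree at most $|H|+Cd^2m\le C_0^dm$, for an absolute constant $C_0$.

If $k\ge C_0^d$, take $m=k/C_0^d$ and $q_\pm=(1+Q\pm R)/2$. Otherwise $q_-=0$ and $q_+=1$ suffice. This completes the proof of Theorem 2.2, and with it that of Theorem 2.1. □

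## 6 Concluding remarks

### 6.1 Several polynomials

Theorem 2.2 extends to any Boolean combination of $\ell$ conditions $p_j>0$ of degree at most $d$. Remove the zeros of the $p_j$ as above, and expand the combination in the products of their signs. There are $2^\ell$ products, with coefficients of absolute value at most $1$, and each is the sign of a polynomial of degree at most $\ell d$. The error under $k$-wise independence is therefore at most $2^{O(\ell d)}/\sqrt k$. For fixed $\ell$ and $d$ this again has the optimal order.

### 6.2 The dependence on the degree

An exponential factor in Theorem 4.3 cannot be avoided. Let $p$ be a small constant $\eta>0$ plus the sum of $2^d$ conjunctions on disjoint sets of $d$ variables. If $|H|<2^{d-1}$, at least half of the conjunctions avoid $H$. With probability bounded below by an absolute constant, no conjunction holds and one of those avoiding $H$ has exactly one false literal. At such a point $p=\eta$, while $|\partial_ip|=1/2$ for some $i\notin H$. For any given $m$ and small enough $\eta$, the event in Theorem 4.3 thus has constant probability.

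This example limits our method. It gives no exponential lower bound for Theorem 2.2.

### 6.3 Open problems

- For $2\le d\le\sqrt k$, the bounds proved here place the worst error between $cd/\sqrt k$ and $C^d/\sqrt k$. Is the lower bound the truth? This is the Boolean form of Kane's conjecture [12] for Gaussian variables.
- For fixed $d\ge2$, does the rate $O(1/\sqrt k)$, with no logarithmic factor, hold for all product distributions with a constant independent of the marginals? Lemma 4.2 relies on hypercontractivity and does not extend directly to variables that take rare values.
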